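# How Early Can Speciation Occur in Diffusion Models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Speciation is the stage of a diffusion model at which trajectories become committed to a class. For classes in dimension $N$ that differ extensively in mean or in covariance, Achilli, Benedetti, Biroli and Mézard locate it at time $\frac12\log N$ or $\frac14\log N$. We ask how far this logarithmic law extends, for classes with second moment at most $N$. Suppose that the free-entropy gap between two classes is at least $\delta N$ at one time $t_1>0$. If both classes have bounded susceptibility in every external field, we prove that the speciation time is at least of order $\log N/\log(1/\delta)$, up to an additive constant, whatever features distinguish them. For strongly log-concave classes we find the optimal constant: the earliest possible speciation time is $(1+o(1))\,t_1\log N/\log(1/\delta)$ as $\delta\to0$ and $\delta N\to\infty$. Both lower bounds follow from a dimension-free log-convexity inequality for the Kullback–Leibler divergence. Finite correlation length cannot replace the susceptibility assumption. We construct spin classes with dependence of range one on a bounded-degree graph and an extensive gap, whose speciation time stays arbitrarily close to any prescribed positive constant as $N\to\infty$.

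## 1. Introduction

A diffusion model (Sohl-Dickstein et al., 2015; Ho et al., 2020) samples a law on $\mathbb R^N$ by reversing the Ornstein–Uhlenbeck process $dx_t=-x_t\,dt+\sqrt2\,dW_t$. Started from a data point $a$, this process has the law of

$$x_t=e^{-t}a+\sqrt{\Delta_t}\,z,\qquad \Delta_t=1-e^{-2t},\qquad z\sim\mathcal N(0,\mathrm{Id}).$$

When the data form classes, the class of $a$ can be read from $x_t$ up to a certain time, called the *speciation time*. In the backward process, this is when a trajectory settles on its class (Raya and Ambrogioni, 2023; Biroli et al., 2024). Throughout, "early" refers to forward time.

Biroli et al. (2024) found the speciation time $\frac12\log N$ for classes with separated means. Achilli et al. (2026) extended the theory to general classes, using Bayes attribution and the gap between the free entropies of the classes. By a Gaussian approximation at large times, they obtained $\frac14\log N$ for classes with equal means and different covariances. They present logarithmic growth as the general outcome, and name finite correlation length as the condition under which their approach applies.

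An expansion at large times presupposes that the classes survive until such times. If means and covariances both agree, the terms they compute vanish. A classifier may succeed at moderate noise by using features of very high order, and such features could be erased almost at once. We therefore ask what a gap observed at *one* noise level implies about the speciation time. We obtain three answers.

1. **A lower bound** (Theorem 3). If both classes have bounded susceptibility in every external field, an extensive gap at one time forces a speciation time at least $c\log N$. We assume nothing about which moments differ.
2. **The optimal constant** (Theorems 5 and 6). For strongly log-concave classes, we find the earliest speciation time compatible with a gap $\delta N$, asymptotically as $\delta\to0$ and $\delta N\to\infty$. We also find all the ways in which the gap can decay on the scale of powers of $N$.
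3. **A counterexample** (Theorem 7). On bounded-degree graphs, classes with finite correlation length and an extensive gap can merge at a time that does not grow with $N$.

Earlier rigorous bounds start from other information. Li and Chen (2024) bound critical windows through distances between sub-mixtures. Bozorgnia (2026) treats geometrically separated clusters, and Liu et al. (2026) show that speciation moves to pure noise when the class means separate. In fixed dimension, Chen and Niles-Weed (2022) show that the first unmatched moment governs the decay of the smoothed Kullback–Leibler divergence. For independent copies of a fixed block whose first unmatched moment has order $k$, this gives the time scale $\frac1{2k}\log N$. Their asymptotics are not uniform in the dimension of the block.

Our main tool is a three-time inequality for the gap (Theorem 1). Its proof applies the frequency method for backward uniqueness (Agmon and Nirenberg, 1967; Bardos and Tartar, 1973; Poon, 1996) to the difference of the two scores. The closest earlier result is that of Klartag and Putterman (2021). They proved monotonicity of a Rayleigh quotient, which makes the $\chi^2$ divergence from a log-concave measure log-convex along the heat flow. A large $\chi^2$ divergence does not, however, make classes distinguishable. Klartag and Ordentlich (2024) remark that they could not obtain log-convexity for the Kullback–Leibler divergence. We obtain it up to a dimension-free factor, in a different time variable and with a hypothesis on both measures. Their exact question is not settled here.

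## 2. Bayes attribution and susceptibility of classes

Merging concerns pairs of classes, so we consider two classes $P_1\ne P_2$ with equal weights. All classes in this paper are normalized by

$$\mathbb E|a|^2\le N.$$

Let $p_t$ and $q_t$ be their diffused densities, and let $\ell_t=\log(p_t/q_t)$. The *free-entropy gap* is

$$D(t)=\mathbb E_{p_t}\ell_t=\mathrm{KL}(p_t\|q_t).$$

In the notation of Achilli et al. (2026), $D=N(f_{11}-f_{12})$. It is nonincreasing in $t$. Write

$$\tau=\tau(t)=\frac{e^{-2t}}{\Delta_t}=\frac1{e^{2t}-1}\le\frac1{2t}$$

for the signal-to-noise ratio. For independent $a\sim P_1$ and $a'\sim P_2$, joint convexity of the divergence gives

$$D(t)\le\frac\tau2\,\mathbb E|a-a'|^2\le\frac Nt. \tag{1}$$

The error of the Bayes classifier is $\mathrm{err}(t)=\frac12\int\min(p_t,q_t)$, which is nondecreasing in $t$. We fix $\varepsilon\in(0,\frac12)$ and define the speciation time as the onset of misattribution:

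$$t_S=\inf\{t>0:\ \mathrm{err}(t)\ge\varepsilon\}.$$

This is the event that the criterion of Achilli et al. is designed to locate. In their U-turn experiment the class changes with probability $\int p_tq_t/(p_t+q_t)$, which lies between $\mathrm{err}(t)$ and $2\,\mathrm{err}(t)$.

Within a class $P$, the posterior law of $a$ given $x_t=x$ is

$$P^{h,\tau}(da)\propto e^{h\cdot a-\tau|a|^2/2}P(da),\qquad h=e^{-t}x/\Delta_t.$$

The noise thus acts as an external field.

**Definition.** A class $P$ has *susceptibility at most $\chi$* if $\mathrm{Cov}(P^{h,\tau})\preceq\chi(\tau)\,\mathrm{Id}$ for all $h\in\mathbb R^N$ and all $\tau>0$. We always take $\chi$ positive and $C^1$ on $[0,\infty)$, with $\tau\chi(\tau)$ nondecreasing.

For $\pm1$ spins the factor $e^{-\tau|a|^2/2}$ is constant, and the condition with constant $\chi$ is the semi-log-concavity of Eldan and Shamir (2022). Here are three families of examples.

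* **Strongly log-concave classes.** By this we mean densities equal to $e^{-|a|^2/2}$ times a log-concave function. The inequality of Brascamp and Lieb (1976) gives $\chi(\tau)=1/(1+\tau)$.
* **Ising ferromagnets.** On any finite graph and in any field, $0\le\mathrm{Cov}_h(\sigma_i,\sigma_j)\le\langle\sigma_i\sigma_j\rangle_0$. The first inequality is FKG, and the second is due to Ding et al. (2023). So one can take $\chi\equiv\max_i\sum_j\langle\sigma_i\sigma_j\rangle_0$. This is at most $e^{2\beta}$ for the open chains of Achilli et al. It is bounded on boxes of $\mathbb Z^d$ for every $\beta<\beta_c$ (Aizenman et al., 1987).
* **Spin systems with hidden variables.** A constant bound on the susceptibility passes to the marginal on any subset of spins, since the field can be set to zero on the others. Such marginals can have interactions of every order.

## 3. General lower bound for speciation

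To a susceptibility bound $\chi$ we associate a factor $g$ and a clock $u$:

$$g(t)=\exp\int_0^{\tau(t)}\chi(s)\,ds,\qquad \frac{du}{dt}=\frac{1+\tau(t)}{g(t)}. \tag{2}$$

As $t\to\infty$, $g$ decreases to $1$ and $du/dt\to1$. For strongly log-concave classes, $g=1/\Delta_t$ and $u=t$.

**Theorem 1 (three-time inequality).** *Let both classes have susceptibility at most $\chi$. For $0<t_0<t_1<t_2$,*

$$D(t_1)\le g(t_0)^2\,D(t_0)^{1-\theta}D(t_2)^{\theta},\qquad \theta=\frac{u(t_1)-u(t_0)}{u(t_2)-u(t_0)}. \tag{3}$$

The dimension does not appear in (3). The proof is in Appendix A, and its idea is as follows. The score difference $v=\nabla\ell_t$ solves a linear parabolic system, whose zeroth-order term is controlled by the susceptibility. The decay rate of $\mathbb E|v|^2=-D'$ is essentially set by the frequency $\mathbb E\|\nabla v\|^2/\mathbb E|v|^2$. Diffusion removes high frequencies first, so this rate can only decrease, up to corrections that the susceptibility controls. A gap that has decayed slowly so far cannot collapse later.

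The next lemma, also proved in Appendix A, converts the gap into an error probability.

**Lemma 2.** *For any two classes, $\mathrm{err}(t)\ge\frac12-\sqrt{D(t)/8}$. If both have susceptibility at most $\chi$, then for $0<t<t'$,*

$$\mathrm{err}(t)\le\Big(1+\frac{2g(t)}{t'-t}\Big)\frac1{D(t')}. \tag{4}$$

### 3.1 Large $N$ behavior

Suppose that $D(t_1)\ge\delta N$. Take $t_0<t_1$ and put $g_0=g(t_0)$. Solving (3) for the gap at the latest time, and bounding $D(t_0)$ by (1), gives

$$D(t)\ge\frac{\delta N}{g_0^2}\Big(\frac{\delta t_0}{g_0^2}\Big)^{\frac{u(t)-u(t_1)}{u(t_1)-u(t_0)}}\qquad(t\ge t_1). \tag{5}$$

The base $\delta t_0/g_0^2$ is less than $1$, because (1) forces $\delta\le1/t_1$.

**Theorem 3.** *For each $t_1>0$ there is a constant $C$ with the following property. Let $L\ge1$ and $0<\delta\le\frac12$. Suppose that both classes have susceptibility at most $L$ and that $D(t_1)\ge\delta N$. Then, with $\lambda=e^{CL}\log(1/\delta)$,*

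$$\mathrm{err}(t)\le\frac{e^{\lambda(t+1)}}N\quad\text{for all }t>0,\qquad\text{and hence}\qquad t_S\ge\frac{\log(\varepsilon N)}{\lambda}-1.$$

*Proof.* Take $t_0=t_1/2$ and $\tau_0=\tau(t_0)$, so that $g_0=e^{L\tau_0}$. On $[t_0,\infty)$ we have $1/g_0\le du/dt\le1+\tau_0$. Thus (5) gives, for $t\ge t_1$,

$$D(t)\ge\frac{\delta N}{g_0^2}\,e^{-\lambda_0(t-t_1)},\qquad \lambda_0=\frac{2(1+\tau_0)g_0}{t_1}\log\frac{2g_0^2}{\delta t_1}.$$

Applying (4) with $t'=t+1$,

$$\mathrm{err}(t)\le\frac{3g_0^3}{\delta N}\,e^{\lambda_0(t+1-t_1)}\qquad(t\ge t_1).$$

For $t<t_1$ use $\mathrm{err}(t)\le\mathrm{err}(t_1)$. It remains to note that $\lambda_0+\log(3g_0^3/\delta)\le e^{CL}\log(1/\delta)$ for some $C$ depending only on $t_1$. ∎

For fixed $L$ and $\delta$, this proves that the speciation time grows at least logarithmically. The classes may depend arbitrarily on $N$, and no locality or translation invariance is required.

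## 4. The optimal bound for strongly log-concave data

### 4.1 Classes distinguished by the sign of a determinant

To make classes merge early, we want a bounded feature whose Hermite expansion starts at a high degree $k$ and has substantial weight at that degree. The sign of the determinant of a $k\times k$ Gaussian matrix is such a feature. In Appendix B we bias a Gaussian matrix by a smoothed version of this sign, and prove the following.

**Lemma 4.** *For each integer $k\ge2$ and each $0<\alpha\le1/(2k^2)$, there is a pair of strongly log-concave classes in dimension $k^2$ whose gap $D_{k,\alpha}$ satisfies*

$$\frac{\alpha^2}{200k}\,e^{-2kt}\le D_{k,\alpha}(t)\le\alpha^2e^{-2kt}\qquad\text{for all }t>0. \tag{6}$$

We build classes in dimension $N$ from independent blocks of this kind. Unused coordinates are standard Gaussian in both classes. The gaps of the blocks add, and strong log-concavity and the normalization are preserved.

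### 4.2 The earliest speciation time

**Theorem 5.** *Fix $t_1>0$. Let $T(N,\delta)$ be the infimum of $t_S$ over all pairs of strongly log-concave classes in dimension $N$ with $D(t_1)\ge\delta N$. In any limit with $\delta\to0$ and $\delta N\to\infty$,*

$$T(N,\delta)=(1+o(1))\,\frac{t_1\log N}{\log(1/\delta)}.$$

*Proof.* Put $y=\log(1/\delta)$ and $t^\circ=t_1\log N/y$. Eventually $y\le\log N$, so $t^\circ\ge t_1$. Fix $\eta\in(0,\frac12)$.

For the lower bound, use (5) with $u=t$ and $t_0=1/y$. For large $y$ we have $t_0<t_1$ and $g_0\le1+y/2\le y$. Hence, for $t\ge t_1$,

$$D(t)\ge N\big(\delta/y^3\big)^{t/(t_1-t_0)}=N^{1-(1+o(1))\,t/t^\circ},$$

where the $o(1)$ depends only on $y$ and $t_1$. At $t'=\max\{t_1,(1-\eta)t^\circ\}$ we therefore have $D(t')\ge\min\{\delta N,N^{\eta/2}\}\to\infty$. Apply (4) with $t=(1-\eta)t'$. Since $t'-t\ge\eta t_1$ and $g(t)\le g(t_1/2)$, the error at time $t$ tends to zero, uniformly over the pair of classes. So eventually $T\ge(1-\eta)^2t^\circ$.

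For the upper bound, let $k=\lfloor(1-\eta)y/(2t_1)\rfloor$. Eventually $k\ge2$ and $k^2\le N$. Take $\lfloor N/k^2\rfloor$ blocks with $\alpha=1/(2k^2)$. By (6),

$$\frac{Ne^{-2kt}}{1600\,k^7}\le D(t)\le Ne^{-2kt}.$$

The left inequality gives $D(t_1)\ge N\delta^{1-\eta}/(1600k^7)\ge\delta N$ for large $y$. The right inequality and Lemma 2 give $t_S\le(\log N+C_\varepsilon)/(2k)=(1+o(1))\,t^\circ/(1-\eta)$. Now let $\eta\to0$. ∎

Strongly log-concave classes have susceptibility at most $1$. The dependence on $\delta$ in Theorem 3 is therefore optimal up to a constant factor, and no positive prefactor of $\log N$ holds for all extensive gaps.

Theorem 5 also covers gaps that are not extensive. A gap $N^a$ at time $t_1$, with $0<a<1$, guarantees survival until time $t_1/(1-a)-o(1)$, and no longer in general.

### 4.3 All possible decay profiles

On the scale of powers of $N$, Theorem 1 is the only constraint beyond monotonicity and (1).

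**Theorem 6.** *A function $\varphi:(0,\infty)\to\mathbb R$ is the pointwise limit of $\log D(t)/\log N$, for some sequence of pairs of strongly log-concave classes, if and only if it is convex, nonincreasing and at most $1$.*

*Proof.* Necessity follows from (3) with $u=t$, from the monotonicity of $D$, and from (1).

Conversely, let $a_j-b_jt$, for $j\ge1$, be supporting lines of $\varphi$ at the positive rationals. Then $b_j\ge0$ and $a_j\le1$. The functions $\varphi_J(t)=\max_{j\le J}(a_j-b_jt)$ increase to $\varphi$ locally uniformly. Fix $J$. For each $j\le J$, take $\lfloor N/(Jk_j^2)\rfloor$ blocks with

$$k_j=2+\lceil\tfrac12b_j\log N\rceil,\qquad \alpha_j=\frac{N^{(a_j-1)/2}}{2k_j^2}.$$

By (6), the $j$-th group contributes $N^{a_j-b_jt+o(1)}$ to the gap, locally uniformly in $t$. So $\log D/\log N\to\varphi_J$ locally uniformly. Letting $J$ grow slowly enough with $N$ gives $\varphi$. ∎

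## 5. Speciation at finite time: sparse spin mixtures

We now show that short-range correlations in zero field do not imply logarithmic growth. The class $P_2$ consists of independent fair spins. In $P_1$, each spin is a product of a bounded number of hidden fair spins, as in the codes of Sourlas (1989).

The proof, given in Appendix C, uses a truncated second moment argument from the theory of channel resolvability (Han and Verdú, 1993). The decoding threshold of the toric code (Dennis et al., 2002) is an earlier instance of locally identical sectors merging at finite noise. There the sectors differ along a single line, whereas here the gap is extensive.

**Theorem 7.** *For all $t_*>\eta>0$ there are constants $B,\kappa,\delta>0$ with the following property. For every large $N$ there is a law $P_1$ on $\{\pm1\}^N$ such that, with $P_2$ uniform:*

1. *There is a graph of degree at most $B$ on the sites, such that disjoint sets of spins with no edge between them are independent under $P_1$.*
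2. *Under $P_1$, any set of at most $\kappa N$ spins is uniformly distributed.*
3. *The free entropies are self-averaging. For each $t>0$, both $\log p_t$ and $\log q_t$ have variance $O(N)$ under $p_t$ and under $q_t$.*
4. *$D(t_*-\eta)\ge\delta N$ and $\mathrm{err}(t_*-\eta)\to0$ as $N\to\infty$.*
5. *$\mathrm{err}(t_*+\eta)\to\frac12$ as $N\to\infty$.*

*In particular $|t_S-t_*|\le\eta$ for all large $N$.*

Properties 3 and 4 are the requirements of a pure density decomposition in Achilli et al. (2026), read at positive noise. Properties 1 and 2 express finite correlation length in two strong senses. The second does not depend on how the sites are arranged: no correlation function of bounded order distinguishes the classes.

Since $P_2$ has susceptibility at most $1$, Theorem 3 shows that $P_1$ must have a diverging susceptibility in some external field. Logarithmic divergence is already enough for speciation at finite time.

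**Corollary 8.** *For each $t_1>0$ there are constants $\delta>0$, $C$ and $L_0$, with $C$ depending also on $\varepsilon$, such that the following holds. For all integers $L_0\le L\le N$, some pair of classes on $\{\pm1\}^N$ has susceptibility at most $L$, gap $D(t_1)\ge\delta N$, and*

$$t_S\le C\Big(1+\frac{\log N}L\Big).$$

## 6. Conclusions

An extensive free-entropy gap and a bounded susceptibility in all fields together force a speciation time of order at least $\log N$. Neither assumption can be dropped. With a gap $N^a$, $a<1$, even strongly log-concave classes can merge at finite time. With an extensive gap, classes of finite correlation length can do so too. For strongly log-concave classes, the earliest speciation time is determined asymptotically, with its constant, when $1\ll D(t_1)\ll N$.

We have not determined the optimal dependence on the susceptibility $L$. For a fixed extensive gap, Theorem 3 excludes a bounded speciation time when $L=o(\log\log N)$, while Corollary 8 produces one with $L=O(\log N)$. Also, the graph in Theorem 7 is a sparse random graph. We do not claim that the same example can be realized on a finite-dimensional lattice.

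## Appendix A. Frequency analysis

In this appendix, $\mathbb E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(p_t)$. A prime denotes $d/dt$.

### A.1 Notation and regularity

Let $\mathcal S=\nabla\log p_t$ and $v=\nabla\ell_t$. Let $\Sigma_1,\Sigma_2$ be the posterior covariances in the two classes. Differentiating the Gaussian kernel twice, and using $1/\Delta_t=1+\tau$, gives

$$V:=-\nabla^2\log p_t=(1+\tau)(\mathrm{Id}-\tau\Sigma_1),\qquad W:=-\nabla^2\log q_t=(1+\tau)(\mathrm{Id}-\tau\Sigma_2).$$

Thus $\nabla v=W-V$. Put $\zeta=\tau(1+\tau)\chi(\tau)$ and $\rho=du/dt$. Since $0\preceq\Sigma_i\preceq\chi\,\mathrm{Id}$,

$$\mathrm{Id}-V\preceq(\zeta-\tau)\,\mathrm{Id},\qquad 2W-\mathrm{Id}=(1+2\tau-\zeta)\,\mathrm{Id}+G,\quad \|G\|_{\rm op}\le\zeta, \tag{7}$$

where $G=\zeta\,\mathrm{Id}-2\tau(1+\tau)\Sigma_2$. Since $\tau'=-2\tau(1+\tau)$, definition (2) gives

$$g'=-2\zeta g,\qquad \rho'=2(\zeta-\tau)\rho,\qquad 2\int_t^\infty\zeta=\log g(t). \tag{8}$$

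The susceptibility bound holds in every field, so it bounds the Hessian of the log-Laplace transform of each posterior everywhere. Each posterior is therefore subgaussian about its mean, with variance proxy $\chi(\tau)$. Hence its cumulants of any fixed order at least two are bounded uniformly in $h$.

It follows that each spatial derivative of $\log p_t$ and $\log q_t$ of order at least two is bounded, locally uniformly in $t>0$. The scores grow at most linearly in $x$. By the equations below, every integrand that we use grows at most quadratically. As $p_t$ has a finite second moment, this justifies the integrations by parts.

The Fokker–Planck equation reads $\partial_tp_t=\nabla\cdot((x+\mathcal S)p_t)$. So $p_t$ is transported by the flow of the globally Lipschitz field $-(x+\mathcal S)$. Differentiating along this flow, with dominated convergence, gives for our integrands

$$(\mathbb Ef)'=\mathbb E\,\bar\partial f,\qquad \bar\partial=\partial_t-(x+\mathcal S)\cdot\nabla.$$

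Let $A=-\sum_j\partial_j^2-\mathcal S\cdot\nabla$, acting componentwise on vector fields. It satisfies $\langle Af,w\rangle=\sum_j\langle\partial_jf,\partial_jw\rangle$.

### A.2 Evolution of the score difference

Subtracting the equations for $\log p_t$ and $\log q_t$ gives

$$\partial_t\ell=\textstyle\sum_j\partial_j^2\ell+2\,\mathcal S\cdot v-|v|^2+x\cdot v.$$

Thus $\bar\partial\ell=-A\ell-|v|^2$, and

$$D'=-I,\qquad I:=\mathbb E|v|^2.$$

We have $I>0$, because Gaussian convolution is injective and $P_1\ne P_2$.

Now take the gradient of the equation for $\partial_t\ell$. The terms that act on $v$ by multiplication add up to $-2Vv-2(W-V)v+v=-(2W-\mathrm{Id})v$. By (7),

$$\bar\partial v=-Av-(1+2\tau-\zeta)v-Gv. \tag{9}$$

Define

$$J=\sum_j\|\partial_jv\|_2^2=\langle Av,v\rangle,\qquad \Lambda=J/I,\qquad b=\langle Gv,v\rangle/I.$$

Then $|b|\le\zeta$, and $I'=2\langle v,\bar\partial v\rangle$ becomes

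$$-\frac{I'}{2I}=\Lambda+1+2\tau-\zeta+b. \tag{10}$$

This identity for $I'$ is a case of Lemma 2 of Wibisono (2025).

To differentiate $J$, use the commutation rule

$$\bar\partial\,\partial_jv=\partial_j\bar\partial v+\sum_k(\mathrm{Id}-V)_{jk}\,\partial_kv.$$

With (7) and an integration by parts, it gives $J'\le2\langle Av,\bar\partial v\rangle+2(\zeta-\tau)J$. The integration by parts ensures that no derivative of $G$ appears. Set $w=Av-\Lambda v$, which is orthogonal to $v$. Then

$$\Lambda'\le\frac{2\langle w,\bar\partial v\rangle}I+2(\zeta-\tau)\Lambda.$$

By (9) and orthogonality,

$$\langle w,\bar\partial v\rangle=-\|w\|_2^2-\langle w,Gv\rangle\le\tfrac14\|Gv\|_2^2\le\tfrac14\zeta^2I.$$

Hence $\Lambda'\le\frac12\zeta^2+2(\zeta-\tau)\Lambda$. By (8), this is

$$(\Lambda/\rho)'\le\frac{\zeta^2}{2\rho}. \tag{11}$$

### A.3 Proof of Theorem 1

We have $\zeta/\rho=g\,\tau\chi(\tau)$, and $\tau\chi(\tau)$ is nonincreasing in $t$. So (8) gives $(\zeta/\rho)'\le-2\zeta^2/\rho$. Together with (11) and $g'\le0$, this shows that

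$$\omega=\frac\Lambda\rho+g+\frac\zeta{4\rho}$$

is nonincreasing.

Let $K=I/\rho=-dD/du$. By (8), (10) and $(1+\tau)/\rho=g$,

$$-\frac12\frac{d\log K}{du}=\frac{\Lambda+1+\tau+b}\rho=\omega+\frac{b-\zeta/4}\rho.$$

Define $E(t)=2\int_t^\infty(b-\zeta/4)$ and $\hat K=Ke^{-E}$. Then $d\log\hat K/du=-2\omega$ is nondecreasing, so $\hat K$ is log-convex as a function of $u$. By Hölder's inequality, so is

$$\hat D(u)=\int_0^\infty\hat K(u+s)\,ds.$$

From $|b|\le\zeta$ and (8) we get $g^{-5/4}\le e^E\le g^{3/4}$. By (1), $D$ tends to zero at infinity, so $D=\int_u^\infty\hat Ke^E$. Since $g$ is nonincreasing,

$$g(t_0)^{-5/4}\,\hat D(u(t))\le D(t)\le g(t_0)^{3/4}\,\hat D(u(t))\qquad(t\ge t_0).$$

Use the upper bound at $t_1$, then the log-convexity of $\hat D$, then the lower bound at $t_0$ and $t_2$. This gives (3). ∎

### A.4 Proof of Lemma 2

The first claim is Pinsker's inequality.

For the second, we first bound the fluctuations of $\ell_t$, by the transport argument of Kim and Milman (2012) and Mikulincer and Shenfeld (2022). For $T>t$, the backward flow $\Phi_T$ maps $p_T$ to $p_t$. By (7), (8) and Grönwall's inequality, its Lipschitz constant is at most $\exp\int_t^T(\zeta-\tau)\le\sqrt{g(t)}$.

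Let $f$ be smooth with compact support, and let $\gamma$ be the standard Gaussian law. The Gaussian Poincaré inequality gives

$$\mathrm{Var}_\gamma(f\circ\Phi_T)\le g(t)\,\mathbb E_\gamma\big[|\nabla f|^2\circ\Phi_T\big].$$

As $T\to\infty$, $p_T\to\gamma$ in total variation. Hence $\mathrm{Var}_{p_t}f\le g(t)\,\mathbb E|\nabla f|^2$. Apply this to $\ell_t(x)\psi(x/n)$, where $\psi$ is a smooth cutoff equal to $1$ near the origin. The gradients of these functions are bounded by a fixed multiple of $1+|x|$. Fatou's lemma and dominated convergence then give

$$\mathrm{Var}_{p_t}\ell_t\le g(t)I(t).$$

Since $(1/D)'=I/D^2$, the mean value theorem provides $s\in(t,t')$ with

$$\frac{I(s)}{D(s)^2}\le\frac1{(t'-t)D(t')}.$$

At time $s$, attribute $x$ to class 1 when $\ell_s(x)>D(s)/2$. By Chebyshev's inequality, the error under $p_s$ is at most $4g(t)/((t'-t)D(t'))$. Since $\int e^{\ell_s}q_s=1$, the error under $q_s$ is at most $e^{-D(s)/2}\le2/D(t')$. Averaging the two errors and using $\mathrm{err}(t)\le\mathrm{err}(s)$ gives (4). ∎

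## Appendix B. Determinant classes

We prove Lemma 4. Let $\gamma$ be the standard Gaussian law on $k\times k$ matrices, and let $Z\sim\gamma$. Write $T_sF(x)=\mathbb EF(e^{-s}x+\sqrt{\Delta_s}Z)$, and set

$$f=T_{1/k}(\operatorname{sgn}\det).$$

Then $|f|\le1$, and $f$ is odd in each row. Let $P_1$ and $P_2$ be the laws of $\sqrt{1-1/k}\,X$, for $X\sim(1+\alpha f)\gamma$ and for $X\sim\gamma$ respectively. By oddness, both are probability laws with second moment $(1-1/k)k^2$.

**Strong log-concavity.** For a unit vector $n$ and $|F|\le1$, Gaussian integration by parts gives

$$|\partial_n^2T_sF|\le\tau(s)\,\mathbb E|(Z\cdot n)^2-1|\le1/s.$$

So $\|\nabla^2f\|_{\rm op}\le k$, and

$$\nabla^2\log(1+\alpha f)\preceq\frac{\alpha\nabla^2f}{1+\alpha f}\preceq2\alpha k\,\mathrm{Id}\preceq\frac1k\,\mathrm{Id}.$$

The potential of $X$ thus has Hessian at least $(1-1/k)\,\mathrm{Id}$. After rescaling, it is at least $\mathrm{Id}$.

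**Hermite expansion.** Let $F_j$ be the Hermite component of degree $j$ of $\operatorname{sgn}\det$. Oddness in each of the $k$ rows forces $F_j=0$ for $j<k$. The determinant is multilinear, so it is a Hermite polynomial of pure degree $k$, and $\mathbb E(\det Z)^2=k!$. By Cauchy–Schwarz,

$$\|F_k\|_{L^2(\gamma)}^2\ge(\mathbb E|\det Z|)^2/k!.$$

By Gram–Schmidt, $|\det Z|$ is a product of independent variables $R_1,\dots,R_k$, where $R_j$ is the norm of a standard Gaussian vector in $\mathbb R^j$. We have $(\mathbb ER_1)^2=2/\pi$. For $j\ge2$, the Poincaré inequality gives $(\mathbb ER_j)^2=j-\mathrm{Var}\,R_j\ge j-1$. Therefore

$$\|F_k\|_{L^2(\gamma)}^2\ge\frac2{\pi k}.$$

**The gap.** Up to a rescaling common to both classes, the diffused sample is $\varrho X+\sqrt{1-\varrho^2}Z$, where

$$\varrho^2=\frac{(1-1/k)e^{-2t}}{1-e^{-2t}/k}\in\big[(1-1/k)e^{-2t},\,e^{-2t}\big].$$

Its density with respect to $\gamma$ is $1$ in class 2. In class 1 it is $1+\alpha H$, with $|H|\le1$ and $H=\sum_{j\ge k}\varrho^je^{-j/k}F_j$. Since $(1-1/k)^k\ge\frac14$,

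$$\frac{e^{-2kt}}{2\pi e^2k}\le\|H\|_{L^2(\gamma)}^2\le e^{-2kt}.$$

For $|s|\le\frac12$ we have $s^2/3\le(1+s)\log(1+s)-s\le s^2$. Integrate this with $s=\alpha H$. Since $6\pi e^2<200$, we obtain (6). ∎

## Appendix C. Sparse spin mixtures

### C.1 Choice of parameters

Consider one fair spin $a$ diffused to time $t$. The density of $x$ given $a$, divided by the marginal density of $x$, is $1+a\,\vartheta(x)$, where $\vartheta(x)=\tanh(e^{-t}x/\Delta_t)$. We have $\mathbb E\vartheta=0$. Put

$$m(t)=\mathbb E\vartheta^2\le1,\qquad c(t)=\mathbb E\log(1+a\vartheta(x)).$$

The mutual information $c(t)$ lies in $(0,\log2)$. It is strictly decreasing in $t$, because its derivative in $\tau$ is half the minimum mean-square error (Guo et al., 2005).

Choose the following constants, in order.

* Take $r>0$ with $c(t_*-\eta)\ge c(t_*)+3r$ and $c(t_*+\eta)\le c(t_*)-3r$.
* Set $R=c(t_*)/\log2$ and $M=\lceil RN\rceil\le N$.
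* Take $b\in(0,1)$ such that the binary entropy of $(1-b)/2$ is at most $r$ nats. Then at most $2e^{rN}$ vectors in $\{\pm1\}^M$ have average larger than $b$ in absolute value.
* Take an even integer $d\ge4$ with $b^{d-2}\le R/4$.
* Set $B=\lceil4d^2/(Rr)\rceil$.

For each site $i$, draw indices $j_{i1},\dots,j_{id}$ independently and uniformly from $\{1,\dots,M\}$. Define

$$a_i(\xi)=\xi_{j_{i1}}\cdots\xi_{j_{id}},\qquad \xi\in\{\pm1\}^M.$$

Given the indices, let $P^\circ$ be the law of $a(\xi)$ for uniform $\xi$.

### C.2 Three properties of the random indices

**Merging.** Let $t=t_*+\eta$. The density of the diffused $P^\circ$ with respect to $q_t$ is

$$Y(x)=2^{-M}\sum_\xi w_\xi(x),\qquad w_\xi(x)=\prod_i\big(1+a_i(\xi)\vartheta(x_i)\big).$$

Let $\tilde w_\xi=w_\xi\mathbf 1\{w_\xi\le e^{N(c(t)+r)}\}$ and $\tilde Y=2^{-M}\sum_\xi\tilde w_\xi\le Y$. Expectations below are over the indices and over $x\sim q_t$.

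Under the law $w_\xi q_t$, the variable $\log w_\xi$ is a sum of $N$ independent, identically distributed terms of mean $c(t)$. Their law depends neither on $\xi$ nor on the indices. The law of large numbers therefore gives $\mathbb E\tilde Y\to1$.

To bound $\mathbb E\tilde Y^2$, take independent uniform $\xi,\xi'$, with overlap $Q=M^{-1}\sum_j\xi_j\xi_j'$. When $|Q|>b$, use $\tilde w_\xi\tilde w_{\xi'}\le e^{N(c(t)+r)}w_{\xi'}$. These pairs contribute at most

$$2\cdot2^{-M}e^{rN}e^{N(c(t)+r)}\le2e^{-rN}.$$

When $|Q|\le b$, independence across sites gives

$$\mathbb E[\tilde w_\xi\tilde w_{\xi'}]\le\mathbb E[w_\xi w_{\xi'}]=(1+m(t)Q^d)^N\le e^{NQ^d}\le e^{MQ^2/4}.$$

By Hoeffding's inequality, the variables $e^{MQ^2/4}$ are uniformly integrable. Also $NQ^d\to0$ in probability, because $d\ge4$. These pairs thus contribute at most $1+o(1)$.

Hence $\mathbb E(\tilde Y-1)^2\to0$. Since $\mathbb E|Y-\tilde Y|=1-\mathbb E\tilde Y\to0$, we get $\mathbb E|Y-1|\to0$. So, with probability $1-o(1)$ over the indices, the diffused $P^\circ$ is within $o(1)$ of $q_t$ in total variation.

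**Independence of small sets.** A product of $s\ge1$ distinct spins has mean zero under $P^\circ$, unless each hidden index occurs an even number of times among their $ds$ draws. In that case at most $ds/2$ distinct indices occur. For $ds/2\le M$, the probability that this happens for some set of $s$ sites is at most

$$\binom Ns\binom M{ds/2}\Big(\frac{ds}{2M}\Big)^{ds}\le\Big[\frac{eN}s\Big(\frac{eds}{2RN}\Big)^{d/2}\Big]^s\le\Big(\frac{C_1s}N\Big)^s,$$

where $C_1=e\,(ed/2R)^{d/2}$. Put $\kappa=1/(2C_1)$. For $s\le\kappa N$ we do have $ds/2\le M$, and the bound is at most $2^{-s}$. It also tends to zero for each fixed $s$, so its sum over $s\le\kappa N$ tends to zero. With probability $1-o(1)$, every set of at most $\kappa N$ spins is therefore uniform.

**Few crowded sites.** Call a site *crowded* if it shares a hidden index with more than $B$ other sites. A given site shares an index with at most $Nd^2/M\le d^2/R$ others on average. It is thus crowded with probability at most $r/4$. With probability at least $\frac34$, there are at most $rN$ crowded sites.

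### C.3 Proof of Theorem 7

For large $N$, fix indices with all three properties. Obtain $P_1$ from $P^\circ$ by replacing the spin at each crowded site with a fresh fair spin.

*Properties 1 and 2.* Join two uncrowded sites when they share a hidden index. This graph has degree at most $B$. Disjoint sets with no edge between them depend on disjoint sets of independent signs. Replacing spins by fresh ones preserves uniform marginals.

*Property 3.* Each of $\log p_t$ and $\log q_t$ equals $-|x|^2/(2\Delta_t)$ plus a function that is $e^{-t}/\Delta_t$-Lipschitz in each coordinate. In either class, $x_t$ is a function of at most $3N$ independent signs and Gaussian variables, each affecting at most $B+1$ coordinates. Resampling one of them changes either logarithm by an amount with bounded second moment. The Efron–Stein inequality gives variance $O(N)$.

*Property 4.* Let $t=t_*-\eta$. The law $P_1$ is generated by at most $M+rN$ fair signs. For large $N$, each point of its support thus has mass at least $e^{-N(c(t_*)+r)}$. Keeping only the term of the true configuration $a$,

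$$\ell_t(x)\ge\sum_i\log\big(1+a_i\vartheta(x_i)\big)-N(c(t_*)+r).$$

The right side has mean at least $2rN$, so we may take $\delta=2r$. By the law of large numbers, $\ell_t\ge rN$ with probability $1-o(1)$ under $p_t$. Under $q_t$ this event has probability at most $e^{-rN}$. Hence $\mathrm{err}(t)\to0$.

*Property 5.* Consider the channel that replaces each crowded coordinate of $x$ by an independent diffused fair spin. It maps the diffused $P^\circ$ to $p_t$ and leaves $q_t$ unchanged. It cannot increase total variation, so $\mathrm{err}(t_*+\eta)\to\frac12$. ∎

### C.4 Proof of Corollary 8

Apply Theorem 7 in dimension $L$, with $t_*=2t_1$ and $\eta=t_1$. Let $P_1$ consist of $\lfloor N/L\rfloor$ independent copies of the resulting law, with fair spins on the remaining sites. Let $P_2$ be uniform.

In any field, the covariance of either class is block diagonal, and each block has trace at most $L$. So both susceptibilities are at most $L$. Also $D(t_1)\ge2rL\lfloor N/L\rfloor\ge rN$.

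The likelihood ratio of one block is $\sum_S\mathbb E[\prod_{i\in S}a_i]\prod_{i\in S}\vartheta(x_i)$, and its terms are orthogonal under $q_t$. By property 2, the $\chi^2$ divergence of the block is

$$\sum_{S\ne\emptyset}\Big(\mathbb E\prod_{i\in S}a_i\Big)^2m(t)^{|S|}\le2^L\,m(t)^{\kappa L}.$$

Since $|\tanh h|\le|h|$, we have $m(t)\le\tau+\tau^2\le e^{-t}$ for $t\ge1$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, so

$$D(t)\le N\,2^Le^{-\kappa Lt}\qquad(t\ge1).$$

The first part of Lemma 2 now gives $t_S\le C(1+L^{-1}\log N)$. ∎
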